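# Near-Optimal Sample Bounds for Monotone and for Convex Sample-Based Dynamic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Halman [INFORMS J. Comput., 32 (2020)] showed that a $T$-period dynamic program (DP) with a scalar state and monotone or convex structure can be solved within ratio $1+\epsilon$ from $\tilde O(T^2/(\gamma^2\epsilon^2))$ samples per period. Here $\gamma$ is a lower bound on the probabilities of the two extreme values of each random variable. We reduce this number to $\tilde O(T/(\gamma\epsilon^2))$ and prove that it is optimal up to logarithmic factors. The result covers the convex DPs of his framework, and the monotone DPs in which a better state can imitate a worse one. The bound depends neither on the cost functions nor on the number of states and actions. For the remaining case of the framework, where the true cost-to-go functions are only promised to be monotone, we show that the sample complexity at confidence $1-\delta$ is $\Theta((T^2+T\log(1/\delta))/(\gamma\epsilon^2))$. The main proof combines a coupling inequality for the empirical DP with chaining over blocks of periods.

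**Keywords:** Approximation algorithms, dynamic programming, inventory control, sample average approximation, sample complexity.

## 1 Introduction

**Multi-period newsvendor problem.** A vendor with inventory $I_t$ orders $x_t$ units, faces a random demand $D_t$, and enters the next period with $I_t+x_t-D_t$ units. She pays for ordering, holding and backlogging, at rates that need not be linear. Usually she knows the demand only through past observations. We ask how many observations are needed for a nearly optimal plan, in this problem and in a general class of problems containing it.

**Stochastic dynamic programs.** In period $t=1,\dots,T$ the system is in a state $I_t\in S_t$, and an action $x_t\in A_t(I_t)$ is chosen. A random variable $D_t$ is then drawn, the cost $g_t(I_t,x_t,D_t)$ is paid, and the state becomes $I_{t+1}=f_t(I_t,x_t,D_t)$. At the end $g_{T+1}(I_{T+1})$ is paid. The optimal cost-to-go functions are $z_{T+1}=g_{T+1}$ and
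$$z_t(I)=\min_{x\in A_t(I)}E\big[g_t(I,x,D_t)+z_{t+1}(f_t(I,x,D_t))\big].\tag{1}$$
The initial state $I_1$ is given, and we put $z^*=z_1(I_1)$. A policy $\pi$ specifies an action $\pi_t(I)$ for each period and state. Its expected total cost under the true distributions is denoted by $Z(\pi)$.

**Sample-based DPs.** In a sample-based DP the distributions are unknown, and we receive $N$ independent samples of each $D_t$. We are told a number $\gamma>0$ such that the smallest and the largest value of each $D_t$ both have probability at least $\gamma$. For $\epsilon,\delta\in(0,1)$, we say that an algorithm *$(\epsilon,\delta)$-solves* the DP if it returns a policy $\pi$ and a number $\tilde z$ such that, with probability at least $1-\delta$,
$$z^*\le Z(\pi)\le\tilde z\le(1+\epsilon)z^*.$$
Our starting point is the following result.

**Theorem 1.1** (Thm. 1.3 in [Hal20]). *For a monotone or convex sample-based DP satisfying Conditions 5, 7 and 9 of [Hal20], a $(1+\epsilon)$-approximate solution can be found with confidence $1-\delta$ from $N=O\big(T^2\log(T/\delta)/(\gamma^2\epsilon^2)\big)$ samples of each $D_t$, in time polynomial in the input size and in $N$.*

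### 1.1 Our results

Our conditions are stated in Section 1.4. They include the convex case of Theorem 1.1. In the monotone case, [Hal20] offers two alternatives: either the costs and action sets are monotone in the state, or the true functions $z_t$ are simply promised to be monotone. Our Condition 3 includes the first alternative. We call the DPs of the second alternative *weakly monotone*.

**Theorem 1.2.** *Every sample-based DP satisfying Conditions 1, 2 and 3 can be $(\epsilon,\delta)$-solved from*
$$N=O\left(\frac{T\log^3(2T)}{\gamma\epsilon^2}\,\log\frac{2T}{\gamma\delta}\right)$$
*samples of each $D_t$, where the implied constant is absolute. The number $\tilde z$ and each action $\pi_t(I)$ are computed in time polynomial in the input size and in $N$.*

Up to a constant factor this bound never exceeds that of Theorem 1.1, and up to logarithms it is smaller by a factor of $T/\gamma$. Only logarithmic improvements remain possible.

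**Theorem 1.3.** *Let $\gamma\le1/4$, $\epsilon\le1/64$ and $\delta\le1/8$. An algorithm that $(\epsilon,\delta)$-solves all the convex DPs, or all the increasing DPs, of Theorem 1.2 needs $N=\Omega\big(T\log(1/\delta)/(\gamma\epsilon^2)\big)$.*

For weakly monotone DPs we find the exact order. It shows that Theorem 1.2 cannot be extended to them.

**Theorem 1.4.** *Every weakly monotone DP satisfying Conditions 1 and 2 can be $(\epsilon,\delta)$-solved from*
$$N=O\left(\frac{T^2+T\log(1/\delta)}{\gamma\epsilon^2}\right)$$
*samples of each $D_t$. In the parameter range of Theorem 1.3, this order is also necessary.*

Theorem 1.4 concerns the number of samples only, and makes no claim about running time. Both lower bounds hold even if just a policy has to be returned.

**Technique used.** The algorithm solves the empirical DP, in which each distribution is replaced by its empirical counterpart. The work lies in the analysis. For a fixed policy the sampling errors of different periods cancel, and their sum grows like $\sqrt T$. A policy fitted to the sample, however, might collect a favorable error in every period.

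We show that the structure of the DP prevents this. Two trajectories driven by the same random variables can move apart, in expectation, only by paying for it (Proposition 3.2). The fitted policy pays little in a typical short block of periods. It therefore stays close to one of polynomially many reference trajectories that do not depend on the samples of that block. We then compare the references of each block with those of its two halves.

Several ingredients are borrowed. Comparing approximations at successive scales is the chaining method [Dud67]. Our geometric grids are modeled on the $K$-approximation sets of [HKM+09, HKL+14]. Treating the errors of an empirical DP as a martingale that runs backward in time is also known; see, e.g., [YBW21].

### 1.2 Relevance to existing literature

**Frameworks for approximation schemes.** [HKL+14] give a fully polynomial time approximation scheme (FPTAS) for monotone and convex DPs with explicitly listed distributions. [Hal20] extends it to distributions given by oracles or by samples. There each distribution function is estimated within ratio $1+O(\epsilon/T)$, which accounts for the factor $T^2$. We know of no later improvement of Theorem 1.1. Table 1 compares the bounds.

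| Class | [Hal20] | Upper bound here | Lower bound here |
|---|---|---|---|
| Convex, or monotone with imitation | $\frac{T^2\log(T/\delta)}{\gamma^2\epsilon^2}$ | $\frac{T\log^3T\,\log(T/(\gamma\delta))}{\gamma\epsilon^2}$ | $\frac{T\log(1/\delta)}{\gamma\epsilon^2}$ |
| Weakly monotone | $\frac{T^2\log(T/\delta)}{\gamma^2\epsilon^2}$ | $\frac{T^2+T\log(1/\delta)}{\gamma\epsilon^2}$ | $\frac{T^2+T\log(1/\delta)}{\gamma\epsilon^2}$ |

*Table 1: Samples per period, up to constant factors.*

**Inventory control models.** [LRS07, CSL19] obtain relative guarantees for linear costs. Their bounds are polynomials of higher degree in $T$, and involve a ratio of cost rates in place of $\gamma$. For additive error, bounded demand and linear costs, [XMX24] show that the error per period need not grow with $T$. A matching lower bound appears in [QSZ26], and [HFZZ26] give a model-based analysis that also handles censored demand. Additive bounds do not yield Theorem 1.2, because here $z^*$ may be exponentially smaller than the cost values.

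**Learning under product distributions.** [GHTZ21] prove a bound nearly linear in the number of random variables for "strongly monotone" problems. [JKMS24] determine the dependence on the horizon in single-item posted pricing. These results, too, concern additive error for bounded objectives.

### 1.3 Our contribution

We determine the exponents of $T$, $1/\gamma$ and $1/\epsilon$ in each case of the framework of [Hal20]. We also show that its two forms of monotonicity differ in sample complexity by a factor of nearly $T$. Theorem 1.2 applies, for example, to the multi-period newsvendor and cash management problems with arbitrary convex costs, and to batch dispatch with setup costs.

### 1.4 Preliminaries and model statement

"Increasing" and "decreasing" are meant in the weak sense. A function is *unimodal* if it decreases up to a minimizer and increases afterwards. We write $[p,q)$ for the periods $p,\dots,q-1$. We write $[I,I']$ for the set of states between $I$ and $I'$, inclusive, whichever of them is larger.

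Let $\mathcal D_t$ be the support of $D_t$. For a function $\varphi$ on $\mathcal D_t$, let $P_t\varphi$ be its true mean and $\hat P_t\varphi$ its sample mean. Let $\mathcal C_t$ be the cone of sums of nonnegative monotone functions on $\mathcal D_t$. It contains every nonnegative unimodal function. A monotone function is maximized at an endpoint of the support, so
$$\max_d\varphi(d)\le P_t\varphi/\gamma\qquad(\varphi\in\mathcal C_t).\tag{2}$$

**Condition 1.** The sets $S_t$, $A_t(I)$ and $\mathcal D_t$ are finite nonempty sets of integers of polynomial bit length. The $k$th element of a state or action set can be found in constant time. The functions $f_t,g_t$ are given by formulae or oracles, and the costs are nonnegative rationals of polynomial bit length. The $D_t$ are independent, and both endpoints of $\mathcal D_t$ have probability at least $\gamma$.

**Condition 2.** For all $t,I,x$, the function $f_t(I,x,\cdot)$ is monotone and $g_t(I,x,\cdot)\in\mathcal C_t$.

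**Condition 3.** One of the following holds.

(i) **(Increasing DP)** The function $g_{T+1}$ is increasing, and $f_t$ is increasing in $I$. Each of $f_t,g_t$ is monotone in $x$, in a direction independent of the other variables. Moreover, the *imitation property* holds: for $I\le I'$ and $x'\in A_t(I')$ there is $x\in A_t(I)$ such that
$$g_t(I,x,d)\le g_t(I',x',d)\quad\text{and}\quad f_t(I,x,d)\le f_t(I',x',d)\qquad\text{for all }d.$$

(ii) **(Decreasing DP)** Case (i) holds after every state is replaced by its negative.

(iii) **(Convex DP)** Each $S_t$ is an interval of integers. The feasible pairs $(I,x)$ of a period are the integer points of a polygon defined by integer bounds on $I$, $x$, $I+x$ and $I-x$. The transition is $f_t=a_1I+a_2x+a_3d$, where the coefficients are integers that may depend on $t$, and $|a_2|\le1$. The function $g_{T+1}$ is convex, and
$$g_t(I,x,d)=g^1_t(\ell^1_t(I,d))+g^2_t(\ell^2_t(x,d))+g^3_t(f_t(I,x,d)),$$
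where the $g_t^i$ are convex on intervals and the $\ell_t^i$ are affine.

A DP is *weakly monotone* if it satisfies (i) or (ii) with imitation replaced by the promise that every true $z_t$ is monotone in the direction of $g_{T+1}$. By symmetry we do not treat case (ii) separately.

**Remark.** [Hal20] asks that $d$ enter either linearly or through functions whose tail probabilities are expressed by the distribution function. Condition 2 is our formalization of this requirement, and all the formulations in Appendix B of that paper satisfy it. If $g_t$ increases in $I$ and $A_t(I)$ shrinks as $I$ grows, as in his first alternative, imitation holds with $x=x'$. In batch dispatch, where $f_t=I-x+d$, the costs increase in $I$ and $x$, and $x$ is bounded by $I$ and by a capacity, it holds with $x=\min\{x',I\}$.

Imitation makes the cost-to-go functions monotone for all distributions (Proposition 3.1). Hence the following is a special case of the FPTAS of [HKL+14].

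**Theorem 1.5** (Thm. 3.3 in [HKL+14]). *Suppose that a DP satisfies Conditions 1 and 3 and that its distributions are listed explicitly. For every $\epsilon'>0$, a number between its optimal value and $1+\epsilon'$ times that value can be computed in time polynomial in the input size and $1/\epsilon'$.*

## 2 A simple lower bound

**Proof. (of Theorem 1.3)** Let $S_1=\{0\}$ and $A_1(0)=\{0,1\}$. For $t\ge2$ let $S_t=\{-1,\dots,t-1\}$ and $A_t(I)=\{0\}$. Let $f_t=I-x+d$. The only costs are
$$g_1=(1+2\epsilon)\gamma^Tx,\qquad g_{T+1}(I)=\max\{I-T+1,0\}.$$
All the $D_t$ are Bernoulli with mean $p$, where $p$ is either $p_0=\gamma$ or $p_1=\gamma(1+6\epsilon/T)$. This DP is both increasing and convex.

Choosing $x_1=0$ costs $p^T$, and choosing $x_1=1$ costs $(1+2\epsilon)\gamma^T$. Since $p_1^T\ge(1+6\epsilon)\gamma^T$, a $(1+\epsilon)$-optimal policy must choose $0$ under $p_0$ and $1$ under $p_1$.

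The relative entropy between the two laws of the sample is at most
$$NT\,\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{72N\gamma\epsilon^2}{T}.$$
By the Bretagnolle–Huber inequality [Tsy09, Ch. 2], the two error probabilities of any test sum to at least $\frac12e^{-72N\gamma\epsilon^2/T}$. Therefore $N\ge T\ln(1/(4\delta))/(72\gamma\epsilon^2)$. ∎

## 3 On the empirical DP

Let $\hat z_t$ be the solution of (1) under the empirical distributions. For a feasible pair $(I,x)$ of period $t$, put $h=\hat z_{t+1}(f_t(I,x,\cdot))$ and define
$$\begin{aligned}
\hat g_t(I,x)&=\hat P_t\,g_t(I,x,\cdot),&\mathrm{gap}_t(I,x)&=\hat g_t(I,x)+\hat P_th-\hat z_t(I)\ \ge0,\\
\sigma_t(I,x)&=\hat g_t(I,x)+\mathrm{gap}_t(I,x),&\xi_t(I,x)&=(P_t-\hat P_t)h.
\end{aligned}$$
We call $\sigma_t$ the *slack* of the pair and $\xi_t$ its *sampling error*. By definition,
$$P_th+2\hat g_t(I,x)=\hat z_t(I)+\sigma_t(I,x)+\xi_t(I,x).\tag{3}$$

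### 3.1 A distance between states

Call a function of the state *regular* if it is nonnegative and increasing in case (i), or nonnegative and convex in case (iii). The convex part of the next proposition is known [HKL+14, Prop. 9.1]. We include the argument because we need its real relaxation.

**Proposition 3.1.** *One step of recursion (1) maps regular functions to regular functions. This holds for any distribution on $\mathcal D_t$, and also after multiplying $g_t$ by a positive constant.*

**Proof.** In case (i), let the smaller state imitate an optimal action of the larger one.

In case (iii), the expected single-period cost has the form $G^1(I)+G^2(x)+G^3(y)$, where $y=a_1I+a_2x$. The expected future cost has the form $\Phi(y)$. These four functions are convex on intervals of integers, and we extend them by linear interpolation. Let $\zeta(I)$ be the minimum of their sum over the real $x$ for which $(I,x)$ lies in the convex hull of the feasible pairs. Then $\zeta$ is convex.

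For integer $I$, the range of $x$ is the real interval from $\min A_t(I)$ to $\max A_t(I)$. The objective is linear between consecutive integers, since $|a_2|\le1$. Thus $\zeta$ agrees on $S_t$ with the integer minimum. ∎

In particular $\hat z_t$ is unimodal, and the functions $h$ above belong to $\mathcal C_t$. Define
$$\rho_t(I,I')=\hat z_t(I)+\hat z_t(I')-2\min_{[I,I']}\hat z_t .$$
This is the total variation of $\hat z_t$ on $[I,I']$. It satisfies the triangle inequality, and it lies between $|\hat z_t(I)-\hat z_t(I')|$ and $\hat z_t(I)+\hat z_t(I')$.

Let $m_t=\min\hat z_t$ and $\mu_t=m_t-m_{t+1}$. Costs are nonnegative, so $\mu_t\ge0$ and $\sum_t\mu_t\le\hat z_1(I_1)$.

**Proposition 3.2** (Coupling inequality). *Let $(I,x)$ and $(I',x')$ be feasible in period $t$, and put $f=f_t(I,x,\cdot)$, $f'=f_t(I',x',\cdot)$. Then*
$$\hat P_t\,\rho_{t+1}(f,f')\le\rho_t(I,I')+\sigma_t(I,x)+\sigma_t(I',x')+2\mu_t .$$

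**Proof.** Write $\hat g,\hat g'$ for the two empirical costs, and let $\Gamma=\hat P_t\min_{[f,f']}\hat z_{t+1}$. We have $\hat P_t\hat z_{t+1}(f)=\hat z_t(I)+\sigma_t(I,x)-2\hat g$, and likewise for $f'$. It is therefore enough to prove
$$\min_{[I,I']}\hat z_t\le\hat g+\hat g'+\Gamma+\mu_t.\tag{4}$$

*Increasing case.* Assume $I\le I'$, and let $x^\circ\in A_t(I)$ imitate $x'$. Since $f_t$ is monotone in the action, one of $x,x^\circ$ gives the smaller next state for every $d$. This action leads from $I$ to a state at most $\min\{f,f'\}$, at empirical cost at most $\hat g+\hat g'$. Hence $\hat z_t(I)\le\hat g+\hat g'+\Gamma$.

*Convex case.* Put $y=a_1I+a_2x$ and $y'=a_1I'+a_2x'$, and assume $y\le y'$. Split $\hat z_{t+1}$ at a minimizer as $m_{t+1}+\varphi^++\varphi^-$. Here $\varphi^+$ is increasing and vanishes up to the minimizer, while $\varphi^-$ is decreasing and vanishes from the minimizer on. Let $\Phi^\pm(y)$ be the sample mean of $\varphi^\pm(y+a_3d)$, and let $\Phi=m_{t+1}+\Phi^++\Phi^-$. Then
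$$\Gamma=m_{t+1}+\Phi^+(y)+\Phi^-(y').$$
Let $I^\circ$ minimize $\hat z_t$, let $x^\circ$ be an optimal action there, and put $y^\circ=a_1I^\circ+a_2x^\circ$. Then $\Phi(y^\circ)\le m_t$, so $\Phi^+(y^\circ)+\Phi^-(y^\circ)\le\mu_t$. We distinguish three cases.

- If $I^\circ\in[I,I']$, the left side of (4) is $m_t\le\Gamma+\mu_t$.
- If $y^\circ\le y$, then $\Phi^-(y)\le\mu_t$. Thus $\hat z_t(I)\le\hat g+\Phi(y)\le\hat g+\Gamma+\mu_t$. The case $y^\circ\ge y'$ is symmetric.
- Otherwise some real convex combination $(I'',x'')$ of the two pairs has $a_1I''+a_2x''=y^\circ$. For the relaxation $\zeta$ of Proposition 3.1, convexity gives
$$\zeta(I'')\le\max\{\hat g,\hat g'\}+\Phi(y^\circ)\le\hat g+\hat g'+\Gamma+\mu_t.$$
As $I^\circ\notin[I,I']$, the convex function $\zeta$ is monotone between $I$ and $I'$. Hence $\zeta(I'')\ge\min_{[I,I']}\hat z_t$. ∎

### 3.2 Approximating expectations via sampling

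Through Section 5 we use the parameters
$$H=1+\lceil\log_2T\rceil,\quad\beta=\frac{\epsilon}{c_0H},\quad\alpha=\frac\beta H,\quad L=c_1\ln\frac{2T}{\gamma\delta},\quad N=\left\lceil\frac{TL}{\gamma\alpha\beta}\right\rceil,\tag{5}$$
where $c_0\ge6$ and $c_1$ are sufficiently large absolute constants. Note that $H\le T$, and that $N$ has the order claimed in Theorem 1.2.

**Theorem 3.3** ([LLS01], specialized to intervals; see also [HS11]). *There is an absolute constant $c$ with the following property. Let $\alpha,p,\delta'\in(0,1]$, and let $\hat P$ be the empirical distribution of at least $c\ln(2/(p\delta'))/(\alpha^2p)$ samples from a distribution $P$ on the line. With probability at least $1-\delta'$, every interval $Q$ satisfies $|\hat P(Q)-P(Q)|\le\alpha(P(Q)+p)$.*

Take $p=\gamma H/T$ and $\delta'=\delta/(2T)$. With probability at least $1-\delta/2$,
$$|\hat P_t(Q)-P_t(Q)|\le\alpha P_t(Q)+\beta\gamma/T\qquad\text{for all }t\text{ and all intervals }Q.\tag{6}$$
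A function in $\mathcal C_t$ is a nonnegative combination of indicators of half-lines of probability at least $\gamma$. Since $\beta/T\le\alpha$, (6) implies
$$|\hat P_t\varphi-P_t\varphi|\le2\alpha P_t\varphi\qquad(\varphi\in\mathcal C_t).\tag{7}$$
In particular, true and empirical means of such functions agree within a factor of 2.

**Proposition 3.4.** *Assume (6). For $f,f'$ as in Proposition 3.2, put $h=\hat z_{t+1}(f)$, $h'=\hat z_{t+1}(f')$ and $r=\rho_{t+1}(f,f')$. Then both $|(P_t-\hat P_t)r|$ and $|(P_t-\hat P_t)(h-h')|$ are at most*
$$\alpha P_tr+4\beta(P_th+P_th')/T.$$

**Proof.** Consider the smallest interval of states containing the images of $f$ and $f'$. For each of its states $j$ except the last, let $w_j$ be the increment of $\hat z_{t+1}$ from $j$ to the next state. The sets
$$Q_j=\{d:f(d)\le j<f'(d)\},\qquad Q'_j=\{d:f'(d)\le j<f(d)\}$$
are intervals, by Condition 2. We have
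$$h'-h=\sum_jw_j(1_{Q_j}-1_{Q_j'}),\qquad r=\sum_j|w_j|(1_{Q_j}+1_{Q'_j}).$$
By unimodality and (2), $\sum_j|w_j|\le2(P_th+P_th')/\gamma$. Apply (6) to each term. ∎

The next proposition supplies the cancellation between periods. It is a standard exponential martingale bound in the style of [Fre75]. Let $\mathcal F_t$ be the $\sigma$-field generated by the samples of periods $t,\dots,T$, with $\mathcal F_{T+1}$ trivial.

**Proposition 3.5.** *Let $p<q$, and let $V>0$ be $\mathcal F_q$-measurable. For $t\in[p,q)$ let $\psi_t$ be an $\mathcal F_{t+1}$-measurable function on $\mathcal D_t$. With probability at least $1-e^{-L}$ the following implication holds: if $|\psi_t|\le V/\gamma$ for all $t\in[p,q)$, then*
$$\sum_{t\in[p,q)}(P_t-\hat P_t)\psi_t\le\alpha\max_{t\in[p,q)}P_t|\psi_t|+\beta V\,\frac{q-p}T .$$

**Proof.** Replace $\psi_t$ by zero whenever it violates the bound. Put $\lambda=\alpha/(q-p)$ and $\theta=\lambda\gamma N/V$. Apply the inequality $e^y\le1+y+y^2$, valid for $|y|\le1$, to $y=-\lambda\gamma\psi_t/V$ at each of the $N$ samples of period $t$. Since $\psi_t^2\le V|\psi_t|/\gamma$, the variable
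$$\exp\big(\theta[(P_t-\hat P_t)\psi_t-\lambda P_t|\psi_t|]\big)$$
has conditional mean at most 1 given $\mathcal F_{t+1}$. The product of these variables therefore has mean at most 1.

By Markov's inequality, the sum in the statement exceeds $\lambda\sum_tP_t|\psi_t|+L/\theta$ with probability at most $e^{-L}$. Finally, $L/\theta\le\beta V(q-p)/T$ by (5). ∎

## 4 Reference trajectories

In this section we assume $z^*>0$. The objects defined here are used only in the analysis. In Sections 4 and 5, $E$ denotes expectation over a fresh draw of $D_1,\dots,D_T$ from the true distributions, *with the sample held fixed*. All trajectories are driven by this same draw.

### 4.1 Auxiliary DPs and rounding

For each *horizon* $u\le T+1$ define $v^u_u=\hat z_u+z^*$ and
$$v^u_t(I)=\min_{x\in A_t(I)}P_t\big[4g_t(I,x,\cdot)+v^u_{t+1}(f_t(I,x,\cdot))\big]\qquad(t<u).\tag{8}$$
Ties are broken in favor of the smallest action. These functions are regular, at least $z^*$, and $\mathcal F_u$-measurable. The factor 4 discourages payments before time $u$.

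A state $I\in S_t$ is *low for $u$* if
$$v_t^u(I)\le\Lambda_t:=6T(8/\gamma)^T(2/\gamma)^t\,z^*.$$
For $t<u$, partition $S_t$ into *cells* according to the integer part of $\log_{1+1/T}(v^u_t(I)/z^*)$. The smallest and largest states of a cell are its *ends*. A state $I$ whose cell has ends $l\le r$ is *rounded* to a state $\bar I$ as follows.

- In the increasing case, $\bar I=r$.
- In the convex case, consider the real points $l+i(r-l)/(2T)$ for $i=0,\dots,2T$. If $I\ge(l+r)/2$, take the smallest such point that is at least $I$, and let $\bar I$ be its floor. Otherwise take the largest such point that is at most $I$, and let $\bar I$ be its ceiling.

In both cases $\bar I\in[l,r]$, so unimodality gives
$$v^u_t(\bar I)\le(1+1/T)\,v^u_t(I).\tag{9}$$
The roundings of low states are called *anchors*. For each $t$ and $u$, the low states meet $O(T\ln(\Lambda_t/z^*))=O(T^2/\gamma)$ cells, and there are $O(T^3/\gamma)$ anchors.

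Call the sample *good* if it satisfies (6) and the implications in all the applications of Proposition 3.5 made in this section. Each application is indexed by at most four periods and at most two anchors or cell ends, so there are $O(T^{10}/\gamma^2)$ of them. Anchors and ends are random, but the $i$th one for horizon $u$ is $\mathcal F_u$-measurable, and we take the union bound over these indices. For large $c_1$, the sample is thus good with probability at least $1-\delta$.

**Proposition 4.1.** *For a good sample, $\hat z_1(I_1)\le(1+6\beta)z^*$. Moreover, if $I\in S_t$ is low for $u$, then*
$$\hat z_t(I)\le4v^u_t(I),\tag{10}$$
*and for $t<u$,*
$$\rho_t(I,\bar I)\le\hat z_t(\bar I)-\hat z_t(I)+8v^u_t(I)/T.\tag{11}$$

**Proof.** Consider an $\mathcal F_u$-measurable state $J_s$ and an $\mathcal F_u$-measurable policy on $[s,u)$, with trajectory $(J_t,x_t)$. Let $V>0$ be an $\mathcal F_u$-measurable upper bound on $E[\sum_{t\in[s,u)}g_t+\hat z_u(J_u)]$. We claim that $\hat z_s(J_s)\le(1+6\beta)V$.

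Put $e_t=E\hat z_t(J_t)$ and $\psi_t(d)=E\hat z_{t+1}(f_t(J_t,x_t,d))$. Then $\psi_t\in\mathcal C_t$ is $\mathcal F_{t+1}$-measurable, and $P_t\psi_t=e_{t+1}$. The empirical recursion gives $e_t\le E\hat g_t+\hat P_t\psi_t$. Summing and using (7),
$$e_t\le(1+2\alpha)V+\sum_{\tau\in[t,u)}(\hat P_\tau-P_\tau)\psi_\tau .$$
Apply Proposition 3.5 to the functions $-\psi_\tau$ on every interval $[t,u)$, with $2V$ in place of $V$. If $e_\tau\le2V$ for all $\tau>t$, its hypothesis holds by (2), and
$$e_t\le(1+4\alpha+2\beta)V\le(1+6\beta)V\le2V.$$
Since $e_u\le V$, the claim follows by backward induction.

For the first assertion, use a truly optimal policy with $u=T+1$ and $V=z^*$. Next let $o$ be an end of the cell of a low state $I$, and use the optimal policy of (8) from $o$, with $V=v_t^u(o)$. This gives $\hat z_t(o)\le2v^u_t(o)\le4v_t^u(I)$. Inequality (10) follows by unimodality. For $t=u$ it is trivial.

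Inequality (11) says that $\hat z_t(I)\le\hat z_t(J)+4v^u_t(I)/T$ for all $J\in[I,\bar I]$. In the increasing case this is clear. In the convex case, let $o$ be the end away from which $I$ is rounded. Then $|J-I|\le|I-o|/T$, so $I$ is a convex combination of $J$ and $o$ with weight at most $1/T$ on $o$. Hence $\hat z_t(I)\le\hat z_t(J)+\hat z_t(o)/T$. ∎

### 4.2 Comparing two references

The *reference with horizon $u$* started from state $I$ at time $s$ is defined by
$$Y_s=I,\qquad Y_{t+1}=f_t(\bar Y_t,y_t,D_t)\quad(t\in[s,u)),$$
where $\bar Y_t$ is the rounding of $Y_t$ for horizon $u$, and $y_t$ is the minimizer in (8) at $\bar Y_t$. Its *slack* and *sampling error* over a set of periods are
$$k=E\sum_t\big[\rho_t(Y_t,\bar Y_t)+\sigma_t(\bar Y_t,y_t)\big],\qquad\Xi=E\sum_t\xi_t(\bar Y_t,y_t).$$

By (8) and (9),
$$E\big[4g_t+v^u_{t+1}(Y_{t+1})\mid Y_t\big]=v^u_t(\bar Y_t)\le(1+1/T)\,v^u_t(Y_t).\tag{12}$$
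Consequently
$$Ev^u_t(Y_t)\le3v^u_s(I)\quad(t\ge s),\qquad Ev^u_t(Y_t)\le3v_s^u(\bar I)\quad(t>s).\tag{13}$$
By (2) and (12), we always have $v^u_{t+1}(Y_{t+1})\le(2/\gamma)v^u_t(Y_t)$. So if $I$ is low for $u$, then every $Y_t$ is low for $u$.

**Proposition 4.2.** *Let the sample be good.*

*(a) If $I$ is low for $u$ at time $s$, then over $[s,u)$,*
$$k+\Xi\le v^u_s(I)-z^*-\hat z_s(I)+27\,\frac{u-s}T\,v^u_s(I).$$

*(b) The reference with horizon $T+1$ started from $I_1$ has $\Xi\le120\beta z^*$ over $[1,T+1)$.*

**Proof.** (a) Put $w=(u-s)v^u_s(I)/T$. Summing (3) along the reference, and using (11) and (13), gives
$$E\Big[2\sum_t\hat g_t+\hat z_u(Y_u)\Big]\ge\hat z_s(I)+k+\Xi-24w.$$
By (7), the left side is at most $E[4\sum_tg_t+\hat z_u(Y_u)]$. By (12) and (13), this is at most $v^u_s(I)-z^*+3w$.

(b) This reference does not depend on the sample, and $v_1^{T+1}(I_1)\le5z^*$. By (10) and (13), the functions $\psi_t(d)=E\hat z_{t+1}(f_t(\bar Y_t,y_t,d))$, which lie in $\mathcal C_t$, have means at most $60z^*$. Apply Proposition 3.5 with $V=60z^*$. ∎

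**Proposition 4.3.** *Let the sample be good, and let $p<q\le\min\{u,u'\}$. Start references $Y,Y'$ with horizons $u,u'$ at time $p$, from states $I,I'$ that are low for the respective horizons. Let $k,k'$ and $\Xi,\Xi'$ be their slacks and sampling errors over $[p,q)$, and put*
$$W=24\beta\,\frac{q-p}T\big(v^u_p(I)+v^{u'}_p(I')\big),\qquad M=\rho_p(I,I')+k+k'+2\sum_{t\in[p,q)}\mu_t+W.$$
*Then*
$$E\rho_q(Y_q,Y'_q)\le(1+2\alpha)M,\qquad|\Xi-\Xi'|\le2\alpha M+W.$$

**Proof.** For $t\in[p,q)$ let $F_t=f_t(\bar Y_t,y_t,\cdot)$ and $F'_t=f_t(\bar Y'_t,y'_t,\cdot)$. Define
$$\psi_t(d)=E\rho_{t+1}(F_t(d),F_t'(d)),\qquad\chi_t(d)=E\big[\hat z_{t+1}(F_t(d))-\hat z_{t+1}(F'_t(d))\big],$$
and let $V=12(v^u_p(\bar I)+v^{u'}_p(\bar I'))$. By (9), $\beta V(q-p)/T\le W$.

These objects depend on $I,I'$ only through the anchors $\bar I,\bar I'$. The number $V$ and the joint law of the references from these anchors are $\mathcal F_q$-measurable, so $\psi_t$ and $\chi_t$ are $\mathcal F_{t+1}$-measurable. We may therefore apply Proposition 3.5, for every pair of anchors, to $\psi_t$ and to $\pm\chi_t$ on every initial part of $[p,q)$.

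To check its hypothesis, note that
$$|\chi_t|\le\psi_t\le E\big[\hat z_{t+1}(F_t)+\hat z_{t+1}(F'_t)\big].$$
The right side belongs to $\mathcal C_t$, and its mean is at most $V$ by (10) and (13). By (2) it is at most $V/\gamma$.

Let $\Delta_t=E\rho_t(Y_t,Y'_t)$ and $\Delta^*=\max_{p<t\le q}\Delta_t$. We have $P_t\psi_t=\Delta_{t+1}$. By Proposition 3.2 and the triangle inequality, $\hat P_t\psi_t$ is at most $\Delta_t+2\mu_t$ plus the period-$t$ terms of $k$ and $k'$. Summing over an initial part of $[p,q)$ and using Proposition 3.5, we obtain $\Delta^*\le M+\alpha\Delta^*$. Hence $\Delta^*\le(1+2\alpha)M$.

Finally, $\Xi-\Xi'=\sum_t(P_t-\hat P_t)\chi_t$, whose absolute value is at most $\alpha\Delta^*+W$. ∎

**Remark.** Proposition 4.3 holds for all low $I,I'$ simultaneously, and its inequalities are linear. They may thus be averaged over any joint distribution of low starting states, even one that depends on the whole sample.

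## 5 An approximation scheme for sample-based dynamic programs

Call a policy *near-greedy* if $\mathrm{gap}_t(I,\pi_t(I))\le\beta\hat z_t(I)/T$ for all $t$ and $I$.

### 5.1 The true cost of a near-greedy policy

**Proposition 5.1.** *With probability at least $1-\delta$, every near-greedy policy $\pi$ satisfies*
$$(1-\epsilon/4)\,Z(\pi)\le\hat z_1(I_1)\le(1+\epsilon/4)\,z^*.$$

**Proof.** Let $(I_t,x_t)$ be the trajectory of $\pi$, and write $Z=Z(\pi)\ge z^*$.

*Step 1: crude bounds.* Assume (6). Backward induction with (7) gives $\hat z_t\le2^{T+1-t}z_t$. By (2), (7) and near-greediness, every trajectory of $\pi$ satisfies
$$g_t(I_t,x_t,D_t)+\hat z_{t+1}(I_{t+1})\le(4/\gamma)\,\hat z_t(I_t).$$
Thus all costs and all values $\hat z_t(I_t)$ along $\pi$ are at most $(8/\gamma)^Tz^*$. This proves the proposition when $z^*=0$.

From now on let $z^*>0$ and let the sample be good. Following $\pi$ in (8) shows that $v^u_t(I_t)\le(4T+2)(8/\gamma)^Tz^*$. Hence $I_t$ is low for every $u\ge t$. It also shows that $Ev_t^{T+1}(I_t)\le5Z$. By (10), and by following $\pi$ in (8) once more,
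$$E\hat z_t(I_t)\le20Z,\qquad Ev^u_t(I_t)\le4Z+20Z+z^*\le25Z.\tag{14}$$

*Step 2: blocks.* Build a binary tree with root $[1,T+1)$ by splitting every block of at least two periods into nearly equal halves. The tree has at most $H$ levels.

For a block $B=[s,u)$, let $Y^B$ be the reference with horizon $u$ started from $I_s$. Let $k_B$ and $\Xi_B$ be its slack and sampling error over $B$, averaged over $I_s$. Define
$$X_B=E\sum_{t\in B}\xi_t(I_t,x_t)-\Xi_B,\qquad\Delta_B=E\rho_u(Y^B_u,I_u),$$
$$b_B=\sum_{t\in B}\big(E\sigma_t(I_t,x_t)+\mu_t+Z/T\big).$$
The *budget* $b_B$ is additive over blocks. Our goal is an upper bound on $X_B$ at the root.

Following $\pi$ in (8), and then using (7) and (3), gives
$$\begin{aligned}Ev^u_s(I_s)-z^*&\le E\Big[8\sum_{t\in B}\hat g_t(I_t,x_t)+\hat z_u(I_u)\Big]\\&\le E\Big[\hat z_s(I_s)+\sum_{t\in B}\big(7\sigma_t(I_t,x_t)+\xi_t(I_t,x_t)\big)\Big].\end{aligned}$$
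Combining this with Proposition 4.2(a) and (14), we get
$$k_B\le X_B+O(b_B).\tag{15}$$
Here and below the implied constants are absolute and do not depend on $c_0$.

*Step 3: a recursion.* If $B$ has children $B_1,B_2$, put
$$X'=X_{B_1}+X_{B_2},\qquad\Delta'=\Delta_{B_1}+\Delta_{B_2},\qquad\kappa=k_B+k_{B_1}+k_{B_2}.$$
If $B$ is a leaf, put $X'=\Delta'=0$ and $\kappa=k_B$. We claim that for an absolute constant $c\ge1$,
$$\begin{aligned}
\kappa&\le X_B+X'+cb_B,\\
\Delta_B&\le(1+2\alpha)\Delta'+c(\kappa+b_B),\\
X_B&\le X'+c\alpha(\Delta'+\kappa)+c\beta b_B.
\end{aligned}\tag{16}$$
The first line follows from (15).

For a leaf $B=\{t\}$, apply Propositions 3.2 and 3.4 to the pairs $(I_t,x_t)$ and $(\bar Y^B_t,y_t)$, and average over $I_t$. By (13) and (14), the average of $P_th+P_th'$ is $O(Z)$. Hence
$$\Delta_B\le k_B+2b_B+\alpha\Delta_B+O(\beta b_B),\qquad X_B\le\alpha\Delta_B+O(\beta b_B).$$
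These imply the last two lines of (16).

For an internal block, let $B_1=[s,p)$ and $B_2=[p,u)$. Apply Proposition 4.3 to $Y^B$ and $Y^{B_1}$ on $B_1$, and to $Y^B$ and $Y^{B_2}$ on $B_2$. Let $M_1,M_2$ be the two values of $M$, averaged over the starting states. By (13) and (14), both averages of $W$ are $O(\beta b_B)$.

The first pair starts from a common state, so
$$M_1\le\kappa+O(b_B).$$
The second pair starts from $Y_p^B$ and $I_p$. By the triangle inequality through $Y^{B_1}_p$, their expected distance is at most $(1+2\alpha)M_1+\Delta_{B_1}$. Therefore
$$M_2\le\Delta_{B_1}+3\kappa+O(b_B).$$
The triangle inequality through $Y_u^{B_2}$ gives
$$\Delta_B\le(1+2\alpha)M_2+\Delta_{B_2}.$$
Finally, splitting $\Xi_B$ into its parts over $B_1$ and $B_2$,
$$X_B-X'=\Xi_{B_1}+\Xi_{B_2}-\Xi_B\le2\alpha(M_1+M_2)+O(\beta b_B).$$
Since $\alpha\le\beta$, this proves (16).

*Step 4: solving the recursion.* Put $c'=c(2c+7)$ and $c''=(2c+1)c'$, and take $c_0\ge c''$. Then $c''H\beta\le1$, $c\alpha\le1/2$ and $(1+2\alpha)^H\le2$. We show by induction that a block whose subtree has $j$ levels satisfies
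$$\Delta_B\le c'j(1+2\alpha)^j\,b_B,\qquad X_B\le c''j\beta\,b_B.\tag{17}$$
The induction hypothesis gives $X'\le b_B$ and $\alpha\Delta'\le2c'\beta b_B$. Both bounds are trivial at a leaf. Substituting the third line of (16) into the first,
$$\kappa\le(c+2)b_B+(2cc'+c)\beta b_B+c\alpha\kappa\le(c+3)b_B+\kappa/2.$$
So $\kappa\le(2c+6)b_B$. The last two lines of (16) now yield
$$\Delta_B\le(1+2\alpha)\Delta'+c'b_B,\qquad X_B\le X'+c''\beta b_B,$$
and (17) follows.

*Step 5: the root.* Along $\pi$ we have $E\sum_t\hat g_t\le2Z$ by (7), and $E\sum_t\mathrm{gap}_t\le20\beta Z$ by (14). Also $\sum_t\mu_t\le\hat z_1(I_1)\le2Z$. The budget of the root is therefore $O(Z)$. By (17) and Proposition 4.2(b),
$$E\sum_{t=1}^T\xi_t(I_t,x_t)\le O(H\beta Z).$$
Summing (3) along $\pi$ and using (7), we obtain
$$\begin{aligned}(1-2\alpha)Z&\le E\Big[\sum_t\hat g_t+g_{T+1}(I_{T+1})\Big]\\&=\hat z_1(I_1)+E\sum_t(\mathrm{gap}_t+\xi_t)\le\hat z_1(I_1)+O(H\beta Z).\end{aligned}$$
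As $H\beta=\epsilon/c_0$, a large enough $c_0$ gives the first inequality of the proposition. The second follows from Proposition 4.1. ∎

### 5.2 Design and analysis of the approximation scheme

> 1. **Procedure SampleDP**$(\epsilon,\delta,\gamma)$
> 2. Draw $N$ samples of each $D_t$, with $N$ as in (5), and form the empirical DP.
> 3. Compute a $(1+\epsilon/5)$-approximation $z'$ of $\hat z_1(I_1)$.
> 4. **return** $\tilde z=z'/(1-\epsilon/4)$ and the policy $\pi_t(I)=\mathrm{Action}(t,I)$.
> 5. **Function Action**$(t,I)$
> 6. $A\leftarrow A_t(I)$, $\ \epsilon'\leftarrow\beta/(2T\lceil\log_2(2|A|)\rceil)$.
> 7. **while** $|A|>1$ **do** steps 8 and 9:
> 8. Split $A$ into its lower and upper halves. For each half, approximate within ratio $1+\epsilon'$ the empirical DP that starts from $I$ at time $t$ and takes its first action in that half.
> 9. Replace $A$ by the half with the smaller estimate, choosing the lower half in a tie.
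> 10. **return** the element of $A$.

**Algorithm 1:** An approximation scheme for sample-based DPs. All approximations are computed by Theorem 1.5.

**Proof. (of Theorem 1.2)** The empirical DP has explicitly listed distributions with at most $N$ support points each. It satisfies the hypotheses of Theorem 1.5, and so do the restricted DPs of step 8. Function Action makes at most $\lceil\log_2|A_t(I)|\rceil$ iterations, which proves the running time bound.

Each iteration increases the best empirical value attainable within $A$ by a factor of at most $1+\epsilon'$. The total factor is at most $e^{\beta/(2T)}\le1+\beta/T$, so $\pi$ is near-greedy. By Proposition 5.1, with probability at least $1-\delta$,
$$z^*\le Z(\pi)\le\tilde z\le\frac{(1+\epsilon/5)(1+\epsilon/4)}{1-\epsilon/4}\,z^*\le(1+\epsilon)z^*.\qquad∎$$

**Remark.** If the instance also satisfies the conditions of [Hal20], one may sort the samples and call his FPTAS for implicit distributions [Hal20, Thm. 1.2] in place of Theorem 1.5. The time is then $O(TN\log N)$ plus a polynomial in the input size, $1/\epsilon$ and $\log N$.

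## 6 Weakly monotone dynamic programs

In this section we prove Theorem 1.4. By symmetry we assume that the true functions $z_t$ are increasing.

### 6.1 The upper bound

**Proof. (of the upper bound in Theorem 1.4)** Let $\eta_t$ be the maximum of $|\hat P_t(Q)/P_t(Q)-1|$ over the nonempty initial and final segments $Q$ of $\mathcal D_t$. Then $|\hat P_t\varphi-P_t\varphi|\le\eta_tP_t\varphi$ for all $\varphi\in\mathcal C_t$.

As $Q$ shrinks from $\mathcal D_t$ to one endpoint, the ratios $\hat P_t(Q)/P_t(Q)$ form a martingale $(R_j)$. Its last term is distributed as $\mathrm{Bin}(N,p)/(Np)$ for some $p\ge\gamma$. For $|\lambda|\le\gamma N$, apply Doob's $L^2$ inequality to the submartingale $e^{\lambda(R_j-1)/2}$. Writing $\mathbb E$ for expectation over the sample, we get
$$\mathbb E\max_je^{\lambda(R_j-1)}\le4\,\mathbb E\,e^{\lambda(R_{\rm last}-1)}\le4e^{\lambda^2/(\gamma N)}.$$
There are two endpoints and two signs, so $\mathbb E\,e^{\lambda\eta_t}\le16e^{\lambda^2/(\gamma N)}$ for $0<\lambda\le\gamma N$. The $\eta_t$ are independent, and the choice $\lambda=\epsilon\gamma N/(8T)$ gives
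$$\mathrm{Prob}\Big(\sum_t\eta_t>\epsilon/4\Big)\le16^Te^{-\gamma N\epsilon^2/(64T)}.$$
This is at most $\delta$ once $N\ge64T(T\ln16+\ln(1/\delta))/(\gamma\epsilon^2)$. Assume from now on that $\sum_t\eta_t\le\epsilon/4$.

Put $\tilde z_{T+1}=g_{T+1}$. Let $\pi_t(I)$ minimize $\hat P_t[g_t(I,x,\cdot)+\tilde z_{t+1}(f_t(I,x,\cdot))]$ over $x\in A_t(I)$. Let $\tilde z_t$ be the least increasing majorant of the resulting minimum values.

Both $z_{t+1}$ and $\tilde z_{t+1}$ are increasing, so their compositions with $f_t(I,x,\cdot)$ belong to $\mathcal C_t$. Backward induction now gives
$$\tilde z_t\le z_t\prod_{\tau\ge t}(1+\eta_\tau),\qquad Z_t^\pi\le\tilde z_t\prod_{\tau\ge t}(1-\eta_\tau)^{-1},$$
where $Z^\pi_t$ is the true cost-to-go of $\pi$. In the first inequality, passing to the majorant is harmless because $z_t$ is increasing. The number $\tilde z=\tilde z_1(I_1)/(1-\epsilon/4)$ therefore satisfies
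$$Z(\pi)\le\tilde z\le(1-\epsilon/4)^{-2}z^*\le(1+\epsilon)z^*.\qquad∎$$

### 6.2 The lower bound

**Proof. (of the lower bound in Theorem 1.4)** Theorem 1.3 gives the term $T\log(1/\delta)/(\gamma\epsilon^2)$, and settles the cases $T\le2$. For the term $T^2/(\gamma\epsilon^2)$ we use Assouad's method [Tsy09, Ch. 2].

Let $n=\lfloor T/3\rfloor$, $\eta=16\epsilon/n$ and $\omega\in\{0,1\}^n$. The initial state is 1, and $g_{T+1}(I)=I$. There are $n$ rounds of three periods, and any remaining periods do nothing. Round $i$ is as follows.

| Period | States | Actions | Transition | Cost | Distribution of $D_t$ |
|---|---|---|---|---|---|
| first | $0,1$ | $1,2$ | $Ix$ | $\eta\gamma^{n+1-i}I(2-x)$ | constant |
| second | $0,1,2$ | $x=I$ only | $I\cdot1_{d\ge x}$ | $0$ | $0,1,2$ with probabilities $1-2\gamma$, $\gamma(1-2\eta\omega_i)$, $\gamma(1+2\eta\omega_i)$ |
| third | $0,1,2$ | one action | $1_{I+d\ge2}$ | $0$ | uniform on $\{0,1\}$ |

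State 0 is absorbing and free. If $U$ is the optimal cost from state 1 after round $i$, then the optimal values in the third period are $(0,U/2,U)$. In the second period they are $(0,\gamma U,\gamma(1+2\eta\omega_i)U)$. So every $z_t$ is increasing, and the DP is weakly monotone and satisfies Conditions 1 and 2.

A policy amounts to a choice $x_i\in\{1,2\}$ for state 1 in each round. Write its cost from round $i$ on as $\gamma^{n+1-i}w_i$. Then $w_{n+1}=1$ and
$$w_i=\begin{cases}w_{i+1}+\eta&\text{if }x_i=1,\\(1+2\eta\omega_i)\,w_{i+1}&\text{if }x_i=2.\end{cases}$$
Since $w_{i+1}\ge1$, the optimal choice is $x_i=2-\omega_i$. Each wrong choice adds at least $\eta$ to $w_1$. The optimal value of $w_1$ is at most $1+n\eta\le2$, so a $(1+\epsilon)$-optimal policy makes at most $2\epsilon/\eta=n/8$ wrong choices. An algorithm that fails with probability at most $1/8$ thus makes at most $n/4$ wrong choices in expectation.

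Now draw $\omega$ uniformly at random. Changing $\omega_i$ from 0 to 1 changes the law of the sample by a relative entropy of at most $8N\gamma\eta^2$. If $N\le1/(256\gamma\eta^2)$, Pinsker's inequality bounds the total variation distance by $1/8$. Each choice is then wrong with probability at least $7/16$, a contradiction. Hence
$$N>\frac{n^2}{2^{16}\gamma\epsilon^2}.\qquad∎$$

## 7 Concluding remarks

We have shown that the sample complexity of relative approximation is $\tilde\Theta(T/(\gamma\epsilon^2))$ for convex DPs and for monotone DPs with the imitation property. At constant confidence it is $\Theta(T^2/(\gamma\epsilon^2))$ for weakly monotone DPs.

Three questions remain. First, Theorems 1.2 and 1.3 differ by logarithmic factors, and we do not know which of them are necessary. Second, the algorithm of Section 6.1 enumerates the states; it would be useful to attain its sample bound in polynomial time. Third, like Theorem 1.1, our results concern minimization, and we have not treated the maximization variants of the framework.
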